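# A $(1-O(\log m/m))$-Approximation for Unweighted Non-Preemptive Throughput Maximization on $m$ Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of scheduling as many jobs as possible, non-preemptively and between their release times and deadlines, on $m$ identical machines. Im, Li and Moseley gave a $0.6448$-approximation for fixed $m$ and a $(1-O(\sqrt{(\log m)/m})-\epsilon)$-approximation in general. The constant has since been raised to $11/12-\epsilon$. We improve the dependence on $m$: for $m\ge2$ we give a deterministic polynomial-time algorithm with ratio $1-5\ln m/m$. This improves on the previous guarantees for every $m\ge360$, though not for small $m$. The algorithm also handles the discrete version, in which each job has an arbitrary list of intervals. Unless P = NP, the loss $\log m/m$ is optimal up to a constant factor. We prove this for release times and deadlines when $m$ is part of the input, and for the discrete version for every fixed $m\ge16$.

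## 1. Introduction

In *throughput maximization*, also called Job Interval Scheduling (JIS), we are given $m$ identical machines and $n$ jobs. Job $j$ has a size $p_j\ge 1$, a release time $r_j$ and a deadline $d_j$. These are integers with $0\le r_j\le d_j-p_j$ and $d_j\le T$. Scheduling $j$ means reserving one machine for it during an interval $(s,s+p_j]\subseteq(r_j,d_j]$; start times may be taken to be integers. The aim is to schedule as many jobs as possible. In the *discrete* version, each job instead comes with an explicit list of allowed intervals.

Bar-Noy et al. [2] obtained the ratio $1-1/(1+1/m)^m$, and Chuzhoy, Ostrovsky and Rabani [8] obtained $1-1/e-\epsilon$ for the discrete version. Im, Li and Moseley [12] passed $1-1/e$ for JIS on any number of machines. They proved the ratio $0.6448-\epsilon$ in time $n^{O(m/\epsilon^5)}$, and the ratio $1-O(\sqrt{(\log m)/m})-\epsilon$.

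The first of these bounds was recently raised to $3/4-\epsilon$ by Armbruster et al. [1], to $13/17-\epsilon$ by Tong and Xu [18], and to $11/12-\epsilon$ by Cherniavskii et al. [7]. These constants do not grow with $m$, and for many machines [7] still calls the algorithm of [12]. We determine how fast the ratio can approach 1.

| | previous results | our results |
|---|---|---|
| algorithms for JIS | $11/12-\epsilon$ [7]; $1-O(\sqrt{(\log m)/m})-\epsilon$ [12] | $1-5\ln m/m$ for $m\ge2$ |
| hardness of JIS, $m$ in the input | NP-hard [10] | $1-\Omega(\log m/m)$ |
| hardness of the discrete version | APX-hard for $m=1$ [17] | $1-\Omega(\log m/m)$ for each fixed $m\ge16$ |

Table 1.1. Results for unweighted jobs.

### 1.1. Our Results

**Theorem 1.1.** *There is a deterministic $(1-5\ln m/m)$-approximation algorithm for unweighted JIS, and for its discrete version, on $m\ge2$ identical machines. Its running time is polynomial in the binary input length, with an exponent independent of $m$.*

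*If jobs have integer weights in $[1,W]$ and the scheduled weight is maximized, the ratio is $1-5\ln(mW)/m$, and the running time is polynomial in the input length and $W$.*

The unweighted ratio exceeds both guarantees of [12] for $m\ge60$, and it exceeds $11/12$ for $m\ge360$. We do not improve on [7] for a small number of machines, in particular for $m=1$.

Our second result shows that the logarithm cannot be removed.

**Theorem 1.2.** *There is a constant $c>0$ such that it is NP-hard to distinguish instances in which all $n$ jobs can be scheduled from instances in which fewer than $(1-c\ln m/m)n$ can be scheduled. This holds*

*(a) for JIS with $m$ part of the input, even if $T=O(m^2)$;*

*(b) for the discrete version with any fixed $m\ge16$, even with at most two intervals per job.*

We leave open whether the same hardness holds for JIS itself when $m$ is fixed.

### 1.2. Our Techniques

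The many-machine algorithm of [12] rounds the time-indexed LP independently for each job, so the load at a given time fluctuates by about $\sqrt m$. We round the same LP in phases. A phase bounds the load only at every eleventh endpoint of a fractional interval and then moves to a vertex. This raises the load by at most 5 and divides our bound on the number of fractional variables by $e$.

Rounding everything would take $\log n$ phases. After about $\ln m$ phases, however, only an $O(1/m)$ share of the LP value is still fractional, and we discard it. This style of iteration goes back to Beck and Fiala [3] and to Karmarkar and Karp [13]. The initial partition of time resembles the base windows of [12].

For hardness, we build a Boolean variable out of $M$ bits. Setting all the bits to 0 or all to 1 is free, but every density bounded away from 0 and 1 costs $\Omega(\log M)$ jobs. The starting point is the counterexample of Newman, Neiman and Nikolov [15] to Beck's three-permutations conjecture. We use their recursion with parts of unequal size, which makes it work for all intermediate densities. We then express the resulting constraints by jobs that have essentially two positions each.

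### 1.3. Related Work

A greedy algorithm achieves $1/2$ on one machine [17], and essentially this ratio is also known for weighted jobs [2, 4]. There is an approximation scheme when both $m$ and the number of distinct sizes are constant [11].

Bohus [5] proved that a constant number of permutations have logarithmic discrepancy. Eisenbrand, Pálvölgyi and Rothvoß [9] connected permutation discrepancy to bin packing. Charikar, Newman and Nikolov [6] turned discrepancy lower bounds into NP-hardness for general set systems.

### 1.4. Organization

Section 2 proves Theorem 1.1 for $T=\mathrm{poly}(n)$, and Section 3 removes this assumption. Section 4 builds the gadget used in both reductions. Sections 5 and 6 prove the two parts of Theorem 1.2. The appendix proves the lemma on three orderings.

## 2. Proof of Theorem 1.1 when $T=\mathrm{poly}(n)$

We treat all versions together. Job $j$ has an integer weight $w_j\in[1,W]$ and a nonempty list of options $(r,d,p)$ with $r+p\le d$. A *placement* consists of a job and an integer interval $(s,s+p]\subseteq(r,d]$ for one of its options.

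By greedy interval coloring, placements of distinct jobs fit on $m$ machines exactly when no time lies in more than $m$ of them. We assume $n>m$, since otherwise all jobs fit. We also assume $m\ge10$, since the claimed ratio is negative for $2\le m\le9$.

### 2.1. Linear Programming Relaxation

A *fractional schedule* assigns a value $x_I\ge0$ to each placement $I$, so that the values of each job sum to at most 1. Its *load* is $\max_t\sum_{I\ni t}x_I$. Let $|x|=\sum_Ix_I$, and let $w(x)$ be the corresponding weighted sum. Note that $w(x)\ge|x|$.

If $T=\mathrm{poly}(n)$, linear programming gives a fractional schedule of load at most $m$ with $w(x)\ge\mathrm{OPT}$. So it suffices to prove the following lemma, which does not depend on $T$ being small.

**Lemma 2.1.** *Given a fractional schedule $x$ of load at most $m$, listed by its support, we can find in polynomial time a schedule on $m$ machines of weight at least*
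$$\Big(1-\frac{5\ln(mW)-1}{m}\Big)w(x).$$

If $|x|\le m$, the $m$ heaviest jobs have weight at least $w(x)$. We therefore assume $|x|>m$.

A placement is *fractional* if $0<x_I<1$, and a job is fractional if it has a fractional placement. Call $x$ *$h$-sparse* if it has at most $h$ fractional jobs and at most $2h$ fractional placements. We need a standard counting fact (cf. [14]).

**Lemma 2.2.** *Consider the polytope of fractional schedules on a given set of placements that satisfy $h$ additional linear inequalities. Each of its vertices is $h$-sparse.*

*Proof.* Let the vertex have $F$ fractional placements. Among the fractional jobs, let $s$ have total value 1 and let $s'$ have a smaller total. Then $F\ge2s+s'$. At most $h+s$ tight constraints involve fractional variables, so $F\le h+s$. Hence $s+s'\le h$ and $F\le2h$. ∎

### 2.2. Preprocessing

**Lemma 2.3.** *In polynomial time we can find a $(|x|/5)$-sparse fractional schedule of load at most $m+5$ and weight at least $w(x)$.*

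*Proof.* Let $t_0=0$. Let $t_i\le T$ be the largest integer such that the placements meeting $(t_{i-1},t_i]$ have total value at most $m+5$. Stop when $t_h=T$. Since the load is at most $m$, we have $t_i>t_{i-1}$. These points can be found by scanning the start times in the support.

For $i<h$, the placements meeting $(t_{i-1},t_i+1]$ have value more than $m+5$, and those containing $t_i+1$ have value at most $m$. So placements of value more than 5 end in the $i$-th window. If $h\ge2$, the case $i=h-1$ also shows that placements of value more than $m+5\ge10$ end in the last two windows. Thus $h\le|x|/5$. This also holds for $h=1$, because $|x|>m$.

Now maximize the weight over fractional schedules on the support of $x$, requiring for each window that the placements meeting it have value at most $m+5$. The point $x$ is feasible. By Lemma 2.2, an optimal vertex has the required properties. ∎

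### 2.3. Rounding

**Lemma 2.4.** *An $h$-sparse fractional schedule can be turned in polynomial time into an $(h/e)$-sparse one, without decreasing its weight and with an increase in load of at most 5.*

*Proof.* Call the given schedule $y$, and let $\mathcal F$ be its set of $F\le2h$ fractional placements. Sort their $2F$ endpoints by time, breaking ties arbitrarily. For $0\le i\le2F$, let $S_i\subseteq\mathcal F$ consist of the placements with exactly one endpoint among the first $i$. Then:

- $S_0=S_{2F}=\emptyset$;
- $S_i$ and $S_{i+1}$ differ in one placement;
- for each time $t$, the placements of $\mathcal F$ containing $t$ form one of the sets $S_i$.

Maximize the weight over fractional schedules $z$ on $\mathcal F$ subject to
$$z(S_i)\le y(S_i)\qquad\text{for every positive multiple } i\le2F \text{ of } 11.$$
The restriction of $y$ to $\mathcal F$ is feasible. There are at most $2F/11\le4h/11\le h/e$ of these inequalities, so an optimal vertex $z$ is $(h/e)$-sparse.

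Replace $y$ by $z$ on $\mathcal F$. A fractional job has no placement of value 1, so the result is again a fractional schedule.

Every index $i$ is within distance 5 of some $i'\in[0,2F]$ that is a multiple of 11 or equals $2F$. We have $z(S_{i'})\le y(S_{i'})$, and each variable changes by at most 1. Therefore $z(S_i)\le y(S_i)+5$. ∎

*Proof of Lemma 2.1.* Apply Lemma 2.3, and then apply Lemma 2.4 exactly $k=\lceil\ln(mW/25)\rceil$ times. Here $k\ge0$ because $m\ge10$. Each phase multiplies the common denominator by at most the determinant of a $0/1$ matrix of polynomial size, so all numbers have polynomial length.

At most $e^{-k}|x|/5$ fractional jobs remain. Their weight is at most $We^{-k}w(x)/5\le5w(x)/m$, and we discard them. What is left is an integral schedule on $m+5(k+1)$ machines, where
$$5(k+1)\le5\ln(mW)-5\ln25+10\le5\ln(mW)-6.$$
Keep the $m$ machines that carry the most weight. Their weight is at least
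$$\Big(1-\frac5m\Big)\frac{m}{m+5(k+1)}\,w(x)\ \ge\ \Big(1-\frac{5+5(k+1)}m\Big)w(x),$$
which gives the stated bound. ∎

## 3. Proof of Theorem 1.1 when $T$ is large

The treatment of large $T$ in [12] loses a factor $1-\epsilon$ and has $1/\epsilon$ in the exponent of its running time. We need $\epsilon=1/m$, so we solve the LP differently, by online gradient descent [19].

**Lemma 3.1.** *In time polynomial in the input length and $W$, we can find a fractional schedule $x$ of load at most $m$ with $w(x)\ge\mathrm{OPT}-1$.*

*Proof.* A *track* is a set of at most $n$ disjoint placements, in which jobs may repeat. Let $a(S)\in\mathbb Z^n$ record how often each job occurs in track $S$. Put $Q=2m^2n^2$ and $\mathcal Y=\prod_j[0,Qw_j]$.

For an integer vector $y\in\mathcal Y$, we can find a track maximizing the profit $\langle y,a(S)\rangle$ by dynamic programming. For each length at most $n$ and each profit at most $nQW$, store the earliest finishing time $t$ of such a track. Appending option $(r,d,p)$ gives finishing time $\max\{t,r\}+p$, and is allowed if this is at most $d$.

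Start with $y^1=0$ and run $L=nQW^2$ rounds. In round $i$, find a best track $S^i$ for $y^i$ and set $g^i=m\,a(S^i)-\mathbf 1$. Obtain $y^{i+1}$ by clipping each coordinate of $y^i-g^i$ to its range in $\mathcal Y$. All these vectors are integral, and $\|g^i\|^2\le m^2n^2+n\le Q$.

An optimal schedule, with job set $J^*$, is a union of $m$ tracks. Hence $m\langle y^i,a(S^i)\rangle\ge\sum_{j\in J^*}y^i_j$, and so
$$Q\sum_jw_j+\langle y^i,g^i\rangle\ \ge\ \sum_j(Qw_j-y^i_j)+\sum_{j\in J^*}y^i_j\ \ge\ Q\cdot\mathrm{OPT}.\tag{3.1}$$
For any $y\in\mathcal Y$, clipping does not increase the distance to $y$. Thus
$$\|y^{i+1}-y\|^2\le\|y^i-y\|^2-2\langle y^i-y,g^i\rangle+Q.$$
Summing over the rounds gives
$$\frac1L\sum_i\langle y^i-y,g^i\rangle\le\frac{nQ^2W^2}{2L}+\frac Q2=Q.\tag{3.2}$$
Let $u=\frac mL\sum_ia(S^i)$. Take $y_j=Qw_j$ if $u_j<1$, and $y_j=0$ otherwise. Then (3.1) and (3.2) yield $\sum_jw_j\min\{1,u_j\}\ge\mathrm{OPT}-1$.

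Give each placement the value $m/L$ for every round whose track contains it. The load is then at most $m$. Dividing the values of job $j$ by $\max\{1,u_j\}$ gives $x$. ∎

Since $\mathrm{OPT}\ge m$, we have $w(x)\ge(1-1/m)\mathrm{OPT}$. Applying Lemma 2.1 to $x$ completes the proof of Theorem 1.1.

## 4. A Gadget for Theorem 1.2

From now on, all constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

We reduce from bounded three-dimensional matching (3DM). An instance has three disjoint copies of $\{1,\dots,q\}$ and $\tau$ triples, each containing one element of each copy. Every element lies in at least one and at most three triples, so $q\le\tau\le3q$. Deciding whether there is a perfect matching is NP-hard [10]. By a theorem of Petrank [16], there is a constant $\eta>0$ such that it is NP-hard to distinguish instances with a perfect matching from instances in which every matching has at most $(1-\eta)q$ triples.

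### 4.1. Chains and Fillers

**Definition 4.1.** *A* chain *is a sequence of $h$ literals over Boolean variables, together with integer thresholds $0=b_0\le b_1\le\dots\le b_h$ satisfying $b_i\le i$. Its* defect *under an assignment is the least $D\ge0$ such that, for every $i$, at least $b_i-D$ of the first $i$ literals are true.*

We specify a chain by a list of linear inequalities. After substituting $\neg z-1$ for $-z$, each inequality says that at least $b$ literals of some set are true. In all our lists these sets are nested and the bounds $b$ are nondecreasing. We order the literals by first appearance, and give each prefix the bound of the largest listed set it contains, or 0 if it contains none. Defect $D$ then means that every inequality holds up to an additive $D$.

*Slot $t$* is the interval $(t,t+1]$. We impose capacities $\mathrm{cap}(t)\in\{0,\dots,m\}$ on a range of consecutive slots as follows. For each $h=1,\dots,m$ and each maximal run of slots with $m-\mathrm{cap}(t)\ge h$, add a *filler* job whose only placement is that run. Slot $t$ is then covered by exactly $m-\mathrm{cap}(t)$ fillers. The number of fillers is at most $m$ plus the sum of the decreases of $\mathrm{cap}$ along the range.

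### 4.2. Forcing a Block to be Nearly Constant

Let $M=4^\kappa$ with $\kappa\ge1$. The next lemma adapts the construction of [15] and is proved in Appendix A.

**Lemma 4.2.** *In time $\mathrm{poly}(M)$ we can construct three orderings of an $M$-element set $U$ with the following property. Let $z\in\{0,1\}^U$, $\alpha\in[0,1]$ and $\chi(P)=z(P)-\alpha|P|$. Then*
$$\sum_{a=1}^3\ \max_{P\text{ a prefix of ordering }a}\chi(P)\ \ge\ \frac32\chi(U)+\frac\kappa4\min\{\alpha,1-\alpha\}.$$

Let $N$ be a multiple of $M$, and split $\{1,\dots,N\}$ into consecutive *blocks* of size $M$. We use fourteen *families* $X,R^1,\dots,R^{13}$ of Boolean variables, each indexed by $\{1,\dots,N\}$.

For a family $Z$ and an ordering $\pi$ of the indices, $Z_\pi(k)$ is the sum of the first $k$ variables of $Z$ in the order $\pi$. We omit the subscript for the natural order $\iota$. Let $\pi_a$ keep the blocks in place and use ordering $a$ of Lemma 4.2 inside each block. A bar over an ordering means that each block is reversed.

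The *gadget* consists of the following 17 chains. Here $0\le k\le N$, $0\le i\le M$, and $o$ ranges over $0,M,\dots,N-M$.

- One chain for each $h=1,\dots,13$, where $R^{14}=R^1$:
$$R^h(k)\le R^{h+1}(k).\tag{4.1}$$
- One chain:
$$R^4(o+i)+R^5(o+i)\le R^6(o+\min\{2i,M\})+R^7(o+\max\{2i-M,0\}).\tag{4.2}$$
- Three chains:
$$X_{\pi_1}(k)\le R^1(k),\qquad X_{\pi_2}(k)\le R^2(k),\qquad R^3_{\bar\iota}(k)\le X_{\bar\pi_3}(k).\tag{4.3}$$

If all families equal one vector that is constant on each block, all these inequalities hold with equality. The next lemma is an approximate converse. Let $\alpha_u$ denote the fraction of ones of $R^1$ in block $u$.

**Lemma 4.3.** *Suppose all chains of the gadget have defect at most $D$. Then for every block $u$, each $R^h$ has $\alpha_uM\pm O(D)$ ones in $u$, and $\min\{\alpha_u,1-\alpha_u\}=O(D/\kappa)$.*

*Proof.* Write $R=R^1$. Going around the cycle (4.1) gives $|R^h(k)-R(k)|\le12D$ for all $h$ and $k$. This proves the first claim.

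Let the block be $\{o+1,\dots,o+M\}$ and put $\alpha=\alpha_u$. Define $g(i)=R(o+i)-R(o)-\alpha i$, so that $g(0)=g(M)=0$. By (4.2),
$$2g(i)\le g(\min\{2i,M\})+g(\max\{2i-M,0\})+O(D).$$
One of the two values of $g$ on the right is zero. Choosing $i$ to maximize $g$ shows that $\max g=O(D)$.

At multiples of $M$, all the orderings in (4.3) have the same prefixes. So $X(k)=R(k)\pm O(D)$ for $k\in\{o,o+M\}$. Apply the identity
$$Z_{\bar\pi}(o+M-i)=Z(o)+Z(o+M)-Z_\pi(o+i)$$
to both sides of the last inequality of (4.3). Together with the other two inequalities, this gives $X_{\pi_a}(o+i)\le R(o+i)+O(D)$ for $a=1,2,3$.

Now apply Lemma 4.2 to the restriction of $X$ to the block. Every prefix has $\chi(P)\le\max g+O(D)=O(D)$, and $\chi(U)\ge-O(D)$. The second claim follows. ∎

To decode a matching we use the following observation.

$(\ast)$ *If at most three numbers in $[0,1/4]\cup[3/4,1]$ have their sum in $(3/4,5/4)$, then exactly one of them is at least $3/4$.*

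## 5. Proof of Theorem 1.2(a)

### 5.1. From Matching to Chains

Take the least $\kappa\ge1$ with $M=4^\kappa\ge\tau^2$. Then $\kappa\le\tau$. Build the gadget with one block per triple, so $N=\tau M$.

For $a=1,2,3$, let $\sigma_a$ order the blocks by the $a$-th coordinate of their triples. Let $k_{a,v}$ be $M$ times the number of triples whose $a$-th coordinate is at most $v$. Add the six chains
$$R^{7+a}_{\sigma_a}(k_{a,v})\ge vM,\qquad R^{10+a}_{\sigma_a}(k_{a,v})\le vM\qquad(v=1,\dots,q).\tag{5.1}$$
By inspection, the resulting 23 chains have two properties.

(5a) Each family occurs in exactly three chains. In each of them, all its variables occur exactly once and with the same sign. The three signs are not all equal.

(5b) If every family has exactly $qM$ ones, then the number of true literals in each chain equals its last threshold.

**Lemma 5.1.** *If there is a perfect matching, then some assignment with $qM$ ones per family gives every chain defect 0. Conversely, there is a constant $\gamma>0$ such that, if some assignment gives every chain defect at most $\gamma\kappa$, then there is a perfect matching.*

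*Proof.* For the first claim, set every family to 1 on the blocks of the matching and to 0 elsewhere.

For the second, let $\gamma$ be small. By Lemma 4.3, each $\alpha_u$ lies in $[0,1/4]\cup[3/4,1]$. By the same lemma and (5.1), the sum of $\alpha_u$ over the triples with $a$-th coordinate at most $v$ is
$$v\pm O(\tau\gamma\kappa/M)=v\pm O(\gamma).$$
So the triples containing any given element have total $1\pm O(\gamma)$. By $(\ast)$, the triples with $\alpha_u\ge3/4$ form a perfect matching. ∎

### 5.2. From Chains to Jobs

There are $K=14N$ variables. By (5a), each variable $z$ has one literal $\ell_z$ that occurs twice, while $\neg\ell_z$ occurs once. Give the variables *ranks* $1,\dots,K$ so that each family is consecutive and is ordered as its literals $\neg\ell_z$ appear in their chain.

**One long sequence.** For each family, add a *dummy chain* that lists its literals $\neg\ell_z$. Its last threshold is chosen so that (5b) holds for it, and its other thresholds are 0. Now every literal occurs exactly twice.

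Give the 23 original chains the *keys* $2,4,\dots,2^{23}$. Suppose a family has its literals $\ell_z$ in the chains with keys $\omega'$ and $\omega''$, and its literals $\neg\ell_z$ in the chain with key $\omega'''$. Give its dummy chain the key $\omega'+\omega''-\omega'''$. The three keys are distinct powers of two, so by uniqueness of binary representation the new key is not the key of an original chain.

Concatenate all 37 chains in nondecreasing order of key. The sequence has length $H=4K$. For $0\le i\le H$, let $B_i$ be the sum, over all chains, of the threshold of the part of the chain that lies in the first $i$ positions. Then $B_i$ is nondecreasing and $B_i\le i$. By (5b), $B_H=2K$.

**Literal jobs.** Put $\Lambda=H+1$. Suppose the literal $\lambda$ occurs at positions $s_\lambda<f_\lambda$ and its variable has rank $k$. Create a job of rank $k$ with
$$p_\lambda=\Lambda k,\qquad r_\lambda=f_\lambda-p_\lambda,\qquad d_\lambda=s_\lambda+p_\lambda.$$
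Its earliest placement ends at $f_\lambda$, and its latest placement starts at $s_\lambda$.

**Capacities.** Put $m=3K$ and $\nu_i=|\{\lambda:s_\lambda\le i\}|$. With $k$ ranging over $1,\dots,K$, define
$$\mathrm{cap}(t)=\begin{cases}|\{k:-\Lambda k\le t\}|&\text{if }-\Lambda K\le t<0,\\ K+\nu_t-B_t&\text{if }0\le t\le H,\\ |\{k:t<\Lambda(k+1)\}|&\text{if }H<t<\Lambda(K+1).\end{cases}$$
Since $t/2\le\nu_t\le2K$ and $B_t\le\min\{t,2K\}\le K+t/2$, all capacities lie in $[0,m]$.

Add the fillers for these capacities. The decreases of $\mathrm{cap}$ sum to at most $B_H+K=3K$, so there are at most $6K$ fillers. In total $n\le8K\le3m$. After a translation, all times are nonnegative and $T=O(m^2)$.

### 5.3. Analysis

Let $y$ be a $0/1$ vector indexed by the literals. Write $Y=\sum_\lambda y_\lambda$, and let $y[i]$ be the sum of $y$ over the first $i$ positions of the sequence. Suppose the jobs with $y_\lambda=1$ use their earliest placement and the others use their latest. Then for $0\le i\le H$, the number of literal jobs covering slot $i$ is
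$$\sum_{\lambda:\,f_\lambda>i}y_\lambda+\sum_{\lambda:\,s_\lambda\le i}(1-y_\lambda)=Y+\nu_i-y[i].\tag{5.2}$$

**Lemma 5.2.** *If there is a perfect matching, then all jobs can be scheduled.*

*Proof.* Take the assignment from Lemma 5.1. Place the true literals earliest and the false ones latest. Then $Y=K$ and $y[i]\ge B_i$, so (5.2) is at most $\mathrm{cap}(i)$.

Each rank has one job placed earliest and one placed latest. A slot $t<0$ is covered only by earliest placements, of ranks $k$ with $-\Lambda k\le t$. A slot $t>H$ is covered only by latest placements, of ranks $k$ with $t<\Lambda(k+1)$. So all capacities are respected, and the fillers fit. ∎

**Lemma 5.3.** *If a schedule omits $\Delta$ jobs, then some assignment gives every original chain defect $O(\Delta)$.*

*Proof.* At most $\mathrm{cap}(t)+\Delta$ literal jobs cover any slot $t$.

*Step 1: almost all jobs are near one end of their window.* Call a scheduled literal job *left* if it ends by time $H$, *right* if it starts at time 1 or later, and *central* otherwise. No job is both left and right, since $p_\lambda>H$.

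- A left job covers the slots $H-p_\lambda,\dots,f_\lambda-1$.
- A right job covers the slots $s_\lambda,\dots,p_\lambda$.
- A central job covers the slots $0,\dots,H$.

Slots $0$ and $H$ both have capacity $K$. At least $2K-\Delta$ literal jobs are scheduled. Each covers one of these two slots, and the central ones cover both. So at most $3\Delta$ jobs are central.

Set $y_\lambda=1$ for left jobs and $y_\lambda=0$ for all other literal jobs. All but at most $4\Delta$ of the jobs with $y_\lambda=0$ are right.

*Step 2: the two literals of a variable are complementary on average.* For $1\le k\le K$, the slots $H-\Lambda k$ and $\Lambda k$ both have capacity $K-k+1$. The former is covered by all left jobs of rank at least $k$, and the latter by all right jobs of rank at least $k$. There are $2(K-k+1)$ jobs of these ranks, so the sum of $y$ over them is $K-k+1\pm5\Delta$.

In particular $|Y-K|\le5\Delta$. Moreover, for every set $V$ of variables with consecutive ranks,
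$$\Big|\sum_{z\in V}(y_z+y_{\neg z}-1)\Big|\le10\Delta.\tag{5.3}$$
By Step 1, the quantity (5.2) is at most $\mathrm{cap}(i)+5\Delta$. Hence
$$y[i]\ge B_i-10\Delta\qquad(0\le i\le H).\tag{5.4}$$

*Step 3: no original chain inherits a surplus from the chains before it.* Let $\omega_1\le\dots\le\omega_{37}$ be the keys. Let $S_g$ be the value of $y[i]-B_i$ at the end of the $g$-th chain, with $S_0=0$. Then $S_g\ge-10\Delta$ for all $g$, and $|S_{37}|=2|Y-K|\le10\Delta$.

Let $y^\circ$ be the truth values of any assignment with $qM$ ones per family. By (5b), $S_g-S_{g-1}$ is the sum of $y-y^\circ$ over the $g$-th chain. By the choice of the dummy keys, the two occurrences of a literal have a key sum $\Omega_Z$ that depends only on its family $Z$. So (5.3) gives
$$\sum_{g=1}^{37}\omega_g(S_g-S_{g-1})=\sum_Z\Omega_Z\sum_{z\in Z}(y_z+y_{\neg z}-1)=\pm O(\Delta).$$
Summation by parts yields
$$\sum_{g=1}^{36}(\omega_{g+1}-\omega_g)S_g\le O(\Delta).$$
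The coefficients are bounded nonnegative integers and every $S_g\ge-10\Delta$. Therefore $S_g\le O(\Delta)$ whenever $g=0$ or $\omega_{g+1}>\omega_g$. One of these holds whenever chain $g+1$ is original, because no other chain has its key.

Subtracting $S_g$ in (5.4), we find that the sum of $y$ over the first $i$ literals of any original chain is at least its threshold $b_i$ minus $O(\Delta)$.

*Step 4: the assignment.* Make $\ell_z$ true exactly when $y_{\ell_z}=1$. In a prefix of an original chain, the literals $\neg\ell_z$ of any one family have consecutive ranks. By (5.3), replacing their $y$-values by their truth values changes the sum by at most $10\Delta$. A chain involves at most four families, so its defect is $O(\Delta)$. ∎

If there is no perfect matching, Lemmas 5.1 and 5.3 show that every schedule omits $\Omega(\kappa)$ jobs. Since $m=42\tau M\le42M^{3/2}$, we have $\kappa=\Omega(\ln m)$. As $n\le3m$, the omitted fraction is $\Omega(\ln m/m)$. The construction has polynomial size, so together with Lemma 5.2 this proves Theorem 1.2(a).

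## 6. Proof of Theorem 1.2(b)

Fix $m\ge16$, and let $M=4^\kappa$ be the largest power of 4 with $4M\le m$. Then $\kappa\ge1$ and $\kappa=\Omega(\ln m)$.

### 6.1. From Matching to Chains

Give each triple $u$ its own gadget with a single block, and write $R_u^h$ for its families. For each element $v$ of the $a$-th coordinate, add the two chains
$$\sum_{u\ni v}R_u^{7+a}(M)\ge M,\qquad\sum_{u\ni v}R_u^{10+a}(M)\le M.$$
Call all these chains *original*. There are $O(q)$ of them, each of length at most $4M$. Property (5a) holds, so we can define $\ell_z$ as before.

Now consider a family and one of the two chains $C$ containing its literals $\ell_z$. Replace each $\ell_z$ in $C$ by a fresh variable $z'$. Add a *buffer* chain stating that $\sum z'\le\sum\ell_z$ over every prefix of the family, in the order of $C$. Do this for both chains of every family, and call the two buffers of a family *twins*.

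Every literal now occurs exactly once, except that $\ell_z$ occurs once in each of two twins. An assignment of defect 0 extends to the new system by setting $z'=\ell_z$. Conversely, the defect of an original chain is at most the defect of its modified version plus the defects of its buffers.

### 6.2. From Chains to Jobs

Give each chain of the new system its own *zone*, with one slot per position. The slot of position $i$ has capacity $i-b_i\in[0,m]$. Add the fillers for each zone; there are at most $2m$ per zone. Lay out the zones of two twins next to each other, with the second one mirrored, so that their last positions are adjacent.

Each variable is a job with two intervals, one per truth value. The interval of the value that makes a literal $\lambda$ false consists of the slots from the position of $\lambda$ to the last position, in each chain containing $\lambda$. By the layout of the twins, these slots form one interval. In total there are $n=O(mq)$ jobs.

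### 6.3. Analysis

Under any assignment, the number of variable jobs covering position $i$ of a zone equals the number of false literals among the first $i$ of its chain. A perfect matching gives an assignment of defect 0, and hence a schedule of all jobs.

Conversely, suppose a schedule omits $\Delta$ jobs. Read off an assignment, setting the omitted variables arbitrarily. The defect of a chain in the new system is at most the number of omitted jobs among its variables and its fillers. Each job belongs to at most three chains, so these defects sum to at most $3\Delta$. The defects of the original chains therefore also sum to at most $3\Delta$.

Let $\gamma>0$ be a small constant, and call an original chain *bad* if its defect exceeds $\gamma\kappa$. Call an element *good* if its own two chains are not bad and no gadget of a triple containing it has a bad chain. There are $O(\Delta/\kappa)$ bad chains, so all but $O(\Delta/\kappa)$ elements are good.

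By Lemma 4.3, the triples containing a good element have $\alpha_u\in[0,1/4]\cup[3/4,1]$, and these values sum to $1\pm O(\gamma\kappa/M)$. By $(\ast)$, exactly one of them is at least $3/4$.

Hence the triples that have $\alpha_u\ge3/4$ and three good elements form a matching. Every element it misses lies in a triple containing an element that is not good, so it misses $O(\Delta/\kappa)$ elements.

If every matching has at most $(1-\eta)q$ triples, it follows that $\Delta=\Omega(\kappa q)=\Omega(n\ln m/m)$. Petrank's theorem now gives Theorem 1.2(b).

## References

[1] A. Armbruster, F. Grandoni, A. Tinguely, and A. Wiese. Improved approximation algorithms for non-preemptive throughput maximization. In *STOC*, 2026. arXiv:2603.29451.

[2] A. Bar-Noy, S. Guha, J. Naor, and B. Schieber. Approximating the throughput of multiple machines in real-time scheduling. *SIAM J. Comput.*, 31(2):331–352, 2001.

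[3] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 3, 1981.

[4] P. Berman and B. DasGupta. Improvements in throughput maximization for real-time scheduling. In *STOC*, 2000.

[5] G. Bohus. On the discrepancy of 3 permutations. *Random Structures & Algorithms*, 1, 1990.

[6] M. Charikar, A. Newman, and A. Nikolov. Tight hardness results for minimizing discrepancy. In *SODA*, 2011.

[7] M. Cherniavskii, M. Koshelev, A. Kupavskii, S. Moiseev, F. Ozhegov, and A. Shekhovtsov. A $(12/11+\varepsilon)$-approximation for nonpreemptive throughput maximization. arXiv:2611.24201, 2026.

[8] J. Chuzhoy, R. Ostrovsky, and Y. Rabani. Approximation algorithms for the job interval selection problem and related scheduling problems. *Math. Oper. Res.*, 31(4):730–738, 2006.

[9] F. Eisenbrand, D. Pálvölgyi, and T. Rothvoß. Bin packing via discrepancy of permutations. In *SODA*, 2011.

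[10] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[11] D. Hyatt-Denesik, M. Rahgoshay, and M. R. Salavatipour. Approximations for throughput maximization. In *ISAAC*, 2020.

[12] S. Im, S. Li, and B. Moseley. Breaking $1-1/e$ barrier for non-preemptive throughput maximization. *SIAM J. Discrete Math.*, 2020. Preliminary version in *IPCO*, 2017.

[13] N. Karmarkar and R. M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. In *FOCS*, 1982.

[14] J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Math. Program.*, 46, 1990.

[15] A. Newman, O. Neiman, and A. Nikolov. Beck's three permutations conjecture: a counterexample and some consequences. In *FOCS*, 2012.

[16] E. Petrank. The hardness of approximation: gap location. *Computational Complexity*, 4, 1994.

[17] F. C. R. Spieksma. On the approximability of an interval scheduling problem. *J. Scheduling*, 2(5):215–227, 1999.

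[18] W. Tong and Y. Xu. Coordinating boundaries: improved approximation algorithms for unweighted non-preemptive throughput maximization. arXiv:2610.34656, 2026.

[19] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## Appendix A. Proof of Lemma 4.2

We define the orderings recursively for every nonempty finite set $U$. If $|U|<4$, they are arbitrary. Otherwise let $h=\lfloor(|U|-1)/3\rfloor$, and split $U$ into sets $A,B,C$ with $|A|=h+1$, $|B|=h$ and $|C|\ge h$. The three orderings list the parts as
$$A,B,C;\qquad C,A,B;\qquad B,C,A.$$
Inside each part, ordering $a$ uses ordering $a$ of that part.

Let $\delta=\min\{\alpha,1-\alpha\}$, and define
$$\Phi(U)=\sum_{a=1}^3\ \max_{P\text{ a prefix of ordering }a}\chi(P)-\frac32\chi(U).$$
We prove by induction on $\kappa\ge0$ that $|U|\ge4^\kappa$ implies $\Phi(U)\ge\kappa\delta/4$.

Both $\emptyset$ and $U$ are prefixes, so each maximum is at least $\chi(U)/2$. This settles $\kappa=0$.

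For $\kappa\ge1$, each part has at least $(4^\kappa-1)/3\ge4^{\kappa-1}$ elements. In each ordering, take the parts that precede $A$, followed by the best prefix of $A$. The preceding parts contribute $\chi(B)+2\chi(C)$ in total. This gives the first inequality below, and the other two follow in the same way:
$$\begin{aligned}\Phi(U)&\ge\Phi(A)+\tfrac12\big(\chi(C)-\chi(B)\big),\\ \Phi(U)&\ge\Phi(B)+\tfrac12\big(\chi(A)-\chi(C)\big),\\ \Phi(U)&\ge\Phi(C)+\tfrac12\big(\chi(B)-\chi(A)\big).\end{aligned}$$
The three increments sum to zero. Since $|A|=|B|+1$, the difference $\chi(B)-\chi(A)$ equals $\alpha$ plus an integer. So the last increment has absolute value at least $\delta/2$. Some increment is therefore at least $\delta/4$, and the induction hypothesis for the corresponding part finishes the proof. ∎
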